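# HOW MANY SCENARIOS DOES OPTIMIZATION OVER A PARETO SET REQUIRE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnel and Collonge proved that the Sample Average Approximation (SAA) is consistent for optimization over the Pareto set of a strictly convex stochastic problem. We ask how much can be gained if the $N$ random scenarios are replaced by the best $N$ scenarios with the best nonnegative weights. We consider $r\ge2$ bounded, Lipschitz, strongly convex objectives of $n\ge2$ variables, a bounded Lipschitz upper objective, and worst-case errors for fixed $n$ and $r$.

Let $s=\min(n,r)$. The worst-case error of SAA has order $(\log N/N)^{1/2}$. For $s\ge6$, no choice of scenarios and weights improves this order, even when the upper objective is linear and deterministic. For $s=2,3,4,5$, errors of order $N^{-1}$, $N^{-2/3}$, $N^{-5/9}$, $N^{-1/2}$ are attainable. These orders are optimal, where for $s=3,4$ our lower bound requires $n\ge2s$. In the outcome space the same results hold for $r\ge3$, with $s=\min(n,r-1)$.

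**Keywords:** Optimization over a Pareto Set, Multiobjective Stochastic Optimization, Sample Average Approximation, Scenario Reduction, Discrepancy

**AMS:** 90C29, 90C15, 90C25, 11K38.

## 1. Introduction

When $r$ functions are minimized together on a set $S\subset\mathbb R^n$, a feasible point is *Pareto* if no feasible point improves one of them without worsening another. It is *weakly Pareto* if no feasible point improves all of them. A classical way to select one such point is to minimize a further function over the Pareto set [13, 20].

Bonnel and Collonge [2] studied this problem when all the functions are expectations. Earlier work of Fliege and Xu [5] gave one-sided convergence of sampled Pareto solutions. For strictly convex objectives, [2, Theorems 4.2 and 4.3] gives almost sure Hausdorff convergence of the SAA Pareto sets, and convergence of the optimal values, without rates. Finite-sample bounds for related multi-objective problems have since been obtained in [12, 17, 19]. They concern random samples.

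If the distribution is known but expensive to integrate, the scenarios need not be random. For scalar problems, their optimal choice is studied in [6, 14]. With one strictly convex objective, Carathéodory's theorem gives $n+2$ weighted scenarios that reproduce exactly both the minimizer and the upper objective's value there. One might hope for a large saving with several objectives too, since the solution sought is still a single point.

We show how far such a saving can go. For bounded, Lipschitz, strongly convex objectives, the relevant rates are the following.

| $s$ | $2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|
| $\rho_s(N)$ | $N^{-1}$ | $N^{-2/3}$ | $N^{-5/9}$ | $N^{-1/2}$ | $(\log N/N)^{1/2}$ |

Here $s=\min(n,r)$ in the decision space and $s=\min(n,r-1)$ in the outcome space. For $s\ge2$ we prove that error $O(\rho_s(N))$ is always attainable. We prove a matching worst-case lower bound unless $s\in\{3,4\}$ and $n<2s$; in those cases the exact order remains open. The bounds suffice to show, for all $s\ge2$, that **SAA has the optimal worst-case order if and only if $s\ge6$**. We know of no earlier sharp rates for the best scenario approximation of a Pareto set.

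Several tools are borrowed. Repeated thinning of a measure by partial colouring is the method used for zonoids by Matoušek [11] and Siegel [16]; see [8] for its use with coresets. We use the colouring theorem of Lovett and Meka [10]. Encoding data in disjoint caps is familiar from entropy bounds for convex sets [3] and from Feldman's lower bounds [4]. Lemma 4.4(b) is a variant of known lower bounds for sparse mixed strategies [1, 9], and Lemma 4.2 is in the spirit of Ward's description of efficient sets through subproblems [18]. The main new steps are a variance estimate along the Pareto set, a construction attaining that estimate, and the removal of one objective in the outcome space.

Section 2 states the two problems, and Section 3 collects the tools. Sections 4 and 5 treat the decision space and the outcome space. Section 6 gives a planar bi-objective example, which also proves the lower bound for $s=2$.

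## 2. Problem Statement

An *instance* consists of a probability $P$ on a Borel subset $\Xi$ of a Euclidean space, a set $S$, and functions $F^0,\dots,F^r:S\times\Xi\to[-1,1]$ measurable in $\xi$. We assume:

- $(A_1)$ $S\subset\mathbb R^n$ is nonempty, compact and convex.
- $(A_2)$ $F^j(\cdot,\xi)$ is $1$-Lipschitz for all $j\ge0$ and all $\xi$.
- $(A_3)$ $F^j(\cdot,\xi)-\frac12|\cdot|^2$ is convex for all $j\ge1$ and all $\xi$.

For a probability $Q$ on $\Xi$, write $Qh=\int h\,dQ$, $f_Q^j(x)=QF^j(x,\cdot)$ and $f_Q=(f_Q^1,\dots,f_Q^r)$. Let $E_Q$ be the Pareto set of $f_Q$ on $S$. By strict convexity it is also the weakly Pareto set. Put $Y_Q=f_Q(E_Q)$. The two problems of [2] are the case $Q=P$ of

$$(D)\quad V_Q=\min_{x\in E_Q}f_Q^0(x),\qquad\qquad (O)\quad U_Q=\min_{y\in Y_Q}\varphi(y).$$

We take $\varphi$ to be $1$-Lipschitz.

An *$N$-scenario model* is a probability supported on at most $N$ points of $\Xi$. It may depend on the whole instance. SAA uses the empirical measure $P_N$ of $N$ independent draws from $P$.

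We write $\mathbb H$ for the Hausdorff–Pompeiu distance. The positive constants $c,C$ depend only on $n,r$ and may change from line to line. Throughout, $N\ge2$.

**Remark 2.1.** If the functions are bounded by $L\ge1$ and $L$-Lipschitz, then $L^{-2}F^j(Lx,\xi)$ on $S/L$ meets our normalization and retains $(A_3)$. In examples it therefore suffices to have $L\le C$. We can also increase $n$ by adding zero coordinates, and increase $r$ by repeating objectives.

## 3. Preliminaries

Let $\Delta$ be the probability simplex in $\mathbb R^r$, and put $F_\lambda=\sum_{j\ge1}\lambda_jF^j$. Let $x_Q(\lambda)$ be the minimizer of $QF_\lambda$ on $S$, and set

$$y_Q(\lambda)=f_Q(x_Q(\lambda)),\qquad \nu_Q(\lambda)=\langle\lambda,y_Q(\lambda)\rangle .$$

Scalarization gives $E_Q=x_Q(\Delta)$ [2, Theorem 4.1]. Abbreviate $x_\lambda=x_P(\lambda)$ and

$$g_\lambda(x)=PF_\lambda(x)-\nu_P(\lambda)\ \ge\ \tfrac12|x-x_\lambda|^2 .$$

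**Lemma 3.1.** *For every $P$ and all $\lambda,\mu\in\Delta$:*

*(a) $|x_\lambda-x_\mu|\le|\lambda-\mu|_1$ and $0\le\langle\mu,y_P(\lambda)\rangle-\nu_P(\mu)\le|\lambda-\mu|_1^2$.*

*(b) If $g_\lambda(x)\le t^2$ and $|\lambda-\mu|_1\le t$, then $g_\mu(x)\le4t^2$.*

*Proof.* We have

$$g_\mu(x)+g_\lambda(x_\mu)=g_\lambda(x)+\langle\mu-\lambda,f_P(x)-f_P(x_\mu)\rangle\le g_\lambda(x)+|\lambda-\mu|_1|x-x_\mu|.$$

For $x=x_\lambda$ the left side is at least $|x_\lambda-x_\mu|^2$, which gives (a). For (b), use $|x-x_\mu|\le(\sqrt2+1)t$. □

Extend $F_\lambda(\cdot,\xi)$ to the convex $1$-Lipschitz function $\min_{y\in S}(F_\lambda(y,\xi)+|\cdot-y|)$ on $\mathbb R^n$. The subdifferential of its expectation is the expectation of its subdifferential [15, Theorem 7.47]. Hence there is a measurable subgradient $v_\lambda(\xi)$ at $x_\lambda$ with $|v_\lambda|\le1$ and $\langle Pv_\lambda,x-x_\lambda\rangle\ge0$ on $S$. Define

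$$B_\lambda(x)=F_\lambda(x,\cdot)-F_\lambda(x_\lambda,\cdot)-\langle v_\lambda,x-x_\lambda\rangle .$$

For $x\in S$, this function of $\xi$ satisfies

$$B_\lambda(x)\ge\tfrac12|x-x_\lambda|^2,\qquad PB_\lambda(x)\le g_\lambda(x).\tag{1}$$

Since $QF_\lambda(x_Q(\lambda))\le QF_\lambda(x_\lambda)$, it follows that

$$|x_Q(\lambda)-x_\lambda|\le2|(Q-P)v_\lambda|.\tag{2}$$

For a face $\Gamma$ of $\Delta$, possibly $\Delta$ itself, put

$$\delta_\Gamma(P,Q)=\max_{\lambda\in\Gamma}\Big(|x_P(\lambda)-x_Q(\lambda)|+\max_{0\le j\le r}\big|f_P^j(x_P(\lambda))-f_Q^j(x_Q(\lambda))\big|\Big).$$

Each of $\mathbb H(E_P,E_Q)$, $\mathbb H(Y_P,Y_Q)$, $|V_P-V_Q|$ and $|U_P-U_Q|$ is at most $C\delta_\Delta(P,Q)$.

**Lemma 3.2.** $\mathbb E\,\delta_\Delta(P,P_N)\le C(\log N/N)^{1/2}$.

*Proof.* The expression being maximized is $4$-Lipschitz in $\lambda$ for $|\cdot|_1$. So it suffices to consider a $1/N$-net of at most $CN^{r-1}$ weights. By (2), the expression is at most $4|(P_N-P)v_\lambda|+\max_j|(P_N-P)F^j(x_\lambda)|$. Apply Hoeffding's inequality and a union bound. □

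We use the following form of [10, Theorem 4], obtained by letting its tolerance tend to zero.

**Theorem 3.1 (Lovett–Meka).** *Let $a_l\in\mathbb R^I$ and $c_l\ge0$ be finitely many vectors and thresholds with $\sum_le^{-c_l^2/16}\le|I|/16$. There is $\chi\in[-1,1]^I$, with at least $|I|/2$ coordinates equal to $\pm1$, such that $|\langle\chi,a_l\rangle|\le c_l|a_l|$ for all $l$.*

Write $\|\cdot\|_P$ for the $L^2(P)$ norm. A *chain of dimension $d$ and size $a$* is a finite sequence $\mathcal H_0,\dots,\mathcal H_J$ of families of functions on $\Xi$ such that $|\mathcal H_j|\le C2^{jd}$ for all $j$, and $\|h\|_P\le a2^{-j}$ for $h\in\mathcal H_j$, $j\ge1$. When $P$ is supported on exactly $T$ points, put

$$\sigma_d=T^{-1/2-1/d}.$$

**Lemma 3.3.** *Let $P$ be supported on $T$ points, and let at most $C$ chains of dimensions between $1$ and $C$ be given. If $T\ge T_0(n,r)$, there is a probability $Q$ on at most $7T/8$ of these points such that, for each chain,*

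$$\sum_j\max_{h\in\mathcal H_j}|(Q-P)h|\le Ca\sigma_d .$$

*Proof.* The set $I$ of atoms with mass $p_i\le2/T$ has at least $T/2$ elements. To a function $h$ associate the vector $(p_ih(i))_{i\in I}$, whose norm is at most $\sqrt{2/T}\,\|h\|_P$.

For each chain, let $j_0\ge0$ be the largest integer with $2^{j_0d}\le\gamma T$, where $\gamma$ is a small constant. Give the members of $\mathcal H_j$ the threshold $4\sqrt d\,(j-j_0)_+$. Add the constant function $1$ with threshold $0$. The sum in Theorem 3.1 is at most $1+C\gamma T$, which is at most $T/32$ for suitable $\gamma,T_0$.

After replacing $\chi$ by $-\chi$ if necessary, at least $T/8$ of its coordinates equal $-1$. Replace $p_i$ by $p_i(1+\chi_i)$ for $i\in I$. The result is a probability $Q$ with the required support. The sum to be estimated is at most

$$CaT^{-1/2}\sum_{j>j_0}(j-j_0)2^{-j}\le Ca\sigma_d.\qquad\square$$

Comparing exponents gives

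$$\sigma_s\le\sigma_{s-1}^{2/3}=\rho_s(T)\qquad(2\le s\le5).\tag{3}$$

## 4. Results in the decision space $\mathbb R^n$

**Theorem 4.1.** *Let $n,r\ge2$ and $s=\min(n,r)$.*

*(i) Every instance has an $N$-scenario model $Q$ with*

$$\mathbb H(E_P,E_Q)+|V_P-V_Q|\le C\rho_s(N).$$

*(ii) Suppose $s\notin\{3,4\}$ or $n\ge2s$. For every $N$ there is an instance, with $\Xi$ finite and $F^0$ linear and deterministic, such that every $N$-scenario model satisfies*

$$\mathbb H(E_P,E_Q)\ge V_P-V_Q\ge c\rho_s(N).$$

*(iii) For $Q=P_N$, the expectation of the error in (i) is at most $C(\log N/N)^{1/2}$. For every large $N$ there is an instance in which, with probability at least $1/2$,*

$$\mathbb H(E_P,E_{P_N})\ge V_P-V_{P_N}\ge c(\log N/N)^{1/2}.$$

The proof rests on four lemmas. The first two give the upper bound.

**Lemma 4.1.** *Let $P$ be supported on $T\ge T_0(n,r)$ points. There is a probability $Q$ on at most $7T/8$ of them such that every $Q'$ in the segment $[P,Q]$ satisfies:*

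*(a) $|f^i_{Q'}-f^i_P|\le C\sigma_n$ on $S$, for $0\le i\le r$.*

*(b) For every face $\Gamma$ of dimension $d\ge1$,*

$$\delta_\Gamma(P,Q')\le C\sigma_d^{2/3},\qquad\max_\Gamma|\nu_P-\nu_{Q'}|\le C\sigma_d .$$

*Proof.* We construct one chain for (a) and two for each face, and apply Lemma 3.3 to all of them at once. Its conclusion passes from $Q$ to $Q'$, and we use nothing else about $Q$. So we write $Q$ for $Q'$.

*Step 1: function values.* The assumptions give $\operatorname{diam}S\le4$. Take $2^{-j}$-nets of $S$ with at most $C2^{jn}$ points, stopping when $2^{-j}\le\sigma_n$. Give each net point $x$ of level $j\ge1$ a nearest *parent* $x^-$ of level $j-1$. Use the functions $F^i(x)$ at level $0$, and $F^i(x)-F^i(x^-)$ at the other levels. This chain has dimension $n$ and size $2$, and telescoping gives (a).

Now fix $\Gamma$. Choose $\varepsilon=2^{-J}$ with

$$A\sigma_d^{2/3}\le\varepsilon<2A\sigma_d^{2/3}.$$

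The constant $A$ is fixed in Step 3, and the constants before that point do not depend on it. We take $T_0$ large enough that $J\ge1$.

Choose $2^{-j}$-nets $\Lambda_j$ of $\Gamma$ for $|\cdot|_1$, with $|\Lambda_j|\le C2^{jd}$ for $0\le j\le J$, and assign parents $\mu^-$. The construction above, applied to $F^i(x_\mu)$, gives

$$|(Q-P)F^i(x_\lambda)|\le C\sigma_d\qquad(\lambda\in\Lambda_J).\tag{4}$$

If $S$ is a point, take instead $J$ with $2^{-J}\le\sigma_d$, and (4) proves (b). Otherwise we work in the affine hull of $S$, and so assume that $S$ has interior points.

*Step 2: subgradients.* Let $\lambda\in\Lambda_J$ and $K_\lambda=\{x\in S:g_\lambda(x)\le\varepsilon^2\}$. Take $x\in K_\lambda$ and put $w=x-x_\lambda$, so that $|w|\le\sqrt2\varepsilon$. Let $\mu\in\Lambda_j$, $j\ge1$, be $\lambda$ or one of its ancestors. We claim that

$$\|\langle v_\mu-v_{\mu^-},w\rangle\|_P\le52\sqrt\varepsilon\,2^{-j}.\tag{5}$$

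Put $t=2^{2-j}\ge\varepsilon$. Each $\kappa\in\{\mu,\mu^-\}$ is within $t$ of $\lambda$. The function

$$R_\kappa=B_\kappa(x)-B_\kappa(x_\lambda)=F_\kappa(x)-F_\kappa(x_\lambda)-\langle v_\kappa,w\rangle$$

satisfies $|R_\kappa|\le4\varepsilon$. By (1) and Lemma 3.1(b), it also satisfies $P|R_\kappa|\le8t^2$. Hence $\|R_\kappa\|_P^2\le32\varepsilon t^2$. Finally, $\langle v_\mu-v_{\mu^-},w\rangle$ differs from $R_{\mu^-}-R_\mu$ by at most $|\mu-\mu^-|_1|w|\le t\varepsilon$. Its norm is therefore at most $13t\sqrt\varepsilon$, which is (5).

For each $\mu\in\Lambda_j$, the vectors $w$ of the unit ball that satisfy (5) form a convex body. Choose $w_1,\dots,w_n$ in this body with maximal absolute determinant. By Cramer's rule, every vector of the body is a combination of them with coefficients in $[-1,1]$.

Put the functions $\langle v_\mu-v_{\mu^-},w_i\rangle$ at level $j$ of a second chain. At level $0$ put the coordinates of $v_\mu$, $\mu\in\Lambda_0$. This chain has dimension $d$ and size $C\sqrt\varepsilon$. Telescoping gives

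$$|\langle(Q-P)v_\lambda,x-x_\lambda\rangle|\le C\sqrt\varepsilon\,\sigma_d\le CA^{-3/2}\varepsilon^2\qquad(x\in K_\lambda).\tag{6}$$

*Step 3: growth away from the minimizer.* The convex set $K_\lambda$ has interior points. By John's theorem [7], there are a point $\bar x$ and a Euclidean norm $\|\cdot\|_\lambda$ with

$$\{\|x-\bar x\|_\lambda\le1\}\subset K_\lambda\subset\{\|x-\bar x\|_\lambda\le n\}.$$

In particular $|w|\le\sqrt2\varepsilon\|w\|_\lambda$ for all $w$. Let $e_1,\dots,e_n$ be orthonormal for this norm. Let $Z_\lambda$ consist of the points $y\in S$ of the lattice $\bar x+\frac1n\sum_i\mathbb Ze_i$ with $\|y-\bar x\|_\lambda\le11n$. Then $|Z_\lambda|\le C$.

For $y\in Z_\lambda$, multiply $B_\lambda(y)$ by a number in $(0,1]$ to obtain a function $h_y$ with

$$Ph_y=\min(PB_\lambda(y),6\varepsilon^2).$$

Since $0\le h_y\le C\varepsilon$, we have $\|h_y\|_P\le C\varepsilon^{3/2}=C\sqrt\varepsilon\,2^{-J}$. We may therefore include these functions at level $J$ of the second chain.

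Every $w$ with $\|w\|_\lambda\le1$ is a difference of two points of $K_\lambda$. Using (6), we can thus fix $A$ so large that

$$|(Q-P)h_y|\le\varepsilon^2\quad(y\in Z_\lambda),\qquad|\langle(Q-P)v_\lambda,x-x_\lambda\rangle|\le\varepsilon^2\quad(\|x-\bar x\|_\lambda\le20n).\tag{7}$$

*Step 4: locating the new minimizer.* Consider the convex function

$$\psi(x)=QF_\lambda(x)-QF_\lambda(x_\lambda)=\langle Qv_\lambda,x-x_\lambda\rangle+QB_\lambda(x).$$

For $y=\bar x\pm e_i$ we have $h_y=B_\lambda(y)$. Hence (7) gives

$$\psi(\bar x\pm e_i)\le3\varepsilon^2,\qquad\psi(y)\ge\min(g_\lambda(y),6\varepsilon^2)-2\varepsilon^2\quad(y\in Z_\lambda).\tag{8}$$

Let $x'=x_Q(\lambda)$, so that $\psi(x')\le0$. In this paragraph distances refer to $\|\cdot\|_\lambda$. Suppose $x'$ is farther than $20n$ from $\bar x$. The convex set $\{x\in S:\psi(x)\le3\varepsilon^2\}$ contains $x'$ and the ball of radius $n^{-1/2}$ about $\bar x$. It therefore contains a closed ball of radius $\frac12n^{-1/2}$ centred at distance $10n$ from $\bar x$. This ball contains a point $y\in Z_\lambda$, which is farther than $9n$ from $\bar x$. By (8), $g_\lambda(y)\le5\varepsilon^2$, so $y'=x_\lambda+(y-x_\lambda)/5$ lies in $K_\lambda$. But then $y-\bar x=5(y'-\bar x)-4(x_\lambda-\bar x)$ has norm at most $9n$, a contradiction.

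Consequently $|x'-x_\lambda|\le C\varepsilon$, and (7) gives $-\varepsilon^2\le\psi(x')\le0$. Together with (4) and $\varepsilon^2\le C\sigma_d$, this proves both estimates of (b) on $\Lambda_J$. The first extends to $\Gamma$ by Lipschitz continuity. For the second, if $|\mu-\lambda|_1\le\varepsilon$, Lemma 3.1(a) gives

$$(\nu_Q-\nu_P)(\mu)=(\nu_Q-\nu_P)(\lambda)+\langle\mu-\lambda,y_Q(\lambda)-y_P(\lambda)\rangle+O(\varepsilon^2),$$

and the middle term is also $O(\varepsilon^2)$. □

The next lemma shows that a point can leave the Pareto set only through the Pareto set of $n$ of the objectives.

**Lemma 4.2.** *Let $r>n$ and $x\in E_P\setminus E_Q$. Then $x=x_{Q'}(\lambda)$ for some $Q'\in[P,Q]$ and some $\lambda$ with at most $n$ nonzero entries.*

*Proof.* Put $Q_t=(1-t)P+tQ$. Strict domination is an open condition, so there is a largest $t\in[0,1)$ with $x\in E_{Q_t}$. By scalarization, it suffices to show that $x$ is weakly Pareto for some $n$ of the objectives at time $t$. Suppose not.

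The convex sets $\{y\in S:f^j_{Q_t}(y)<f^j_{Q_t}(x)\}$ have empty intersection. By Helly's theorem so do $n+1$ of them, say the first $n+1$. For each $i\le n+1$, choose a point $x+w_i$ in all of these $n+1$ sets except the $i$-th. By convexity, a nontrivial nonnegative combination of the $w_i$ that omits $w_j$ is a feasible direction of strict descent for objective $j$.

Consider a nontrivial relation $\sum a_iw_i=0$. Its coefficients cannot have both signs, since $\sum_{a_i>0}a_iw_i=\sum_{a_i<0}|a_i|w_i$ would then be a descent direction for all $n+1$ objectives. No coefficient vanishes, since $0$ is not a descent direction. Hence the relations form a line spanned by a positive vector, and the $w_i$ span $\mathbb R^n$. Every nonzero vector is therefore a nonnegative combination omitting some $w_j$.

The strict inequalities at the points $x+w_i$ persist at times $t'$ slightly larger than $t$. Since $x\notin E_{Q_{t'}}$, some $y$ strictly dominates $x$ at time $t'$. Then $x-y$ is a descent direction for some objective, and $y-x$ is one for the same objective. This contradicts convexity. □

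For the lower bounds, we turn an error in one coordinate of the mean of $\xi$ into a displacement of the Pareto set. Caps of depth $M^{-2}$ on a bounded piece of a $d$-dimensional paraboloid leave room for about $M^d$ coordinates. Auxiliary variables make room for $m^d$ times as many, provided that each coordinate has mean absolute value $O(m^{-2})$.

**Lemma 4.3.** *Let $d,m,M$ be positive integers with $m^2\le M$. Put $K=(mM)^d$ and $\eta=M^{-2}$. Let $P$ have mean zero on a finite set $\Xi\subset[-1,1]^K$. There are $d+1$ objectives on a polytope $S=S_0\times[-\eta/4,\eta/4]$, in $2d+2$ variables ($d+1$ variables if $m=1$), that satisfy $(A_3)$ and have bounds and Lipschitz constants depending only on $d$. Writing $x=(p,z)$, they have these properties:*

*(a) $f_P^j(p,z)>f_P^j(p,0)$ for all $j\ge1$ and $z\ne0$.*

*(b) If $Q|\xi_k|\le3m^{-2}$ and $Q\xi_k\ge0$ for some $k$, then $E_Q$ contains a point with $z=-\min(Q\xi_k,\eta/4)$.*

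*Proof.* Index the coordinates by $k=(a,b)\in\{0,\dots,m-1\}^d\times\{0,\dots,M-1\}^d$. Set

$$u_k=\frac{a+2mb}{mM},\qquad w_k=\frac a{mM},\qquad t_k=m^2|w_k|^2,\qquad p_k=(u_k,w_k,t_k).$$

Let $S_0=[0,2]^d\times\operatorname{conv}\{(w_k,t_k)\}$, with points $p=(u,w,t)$. If $m=1$, then $w$ and $t$ vanish and are omitted. Define

$$\ell_k(w,t)=t-2m^2\langle w_k,w\rangle+m^2|w_k|^2,\qquad q_k(p)=|u-u_k|^2+\ell_k(w,t).$$

As $\ell_k(w_l,t_l)=m^2|w_k-w_l|^2$, both functions are nonnegative on $S_0$, and $q_k(p_k)=0$. Moreover,

$$q_k+q_l\ge\eta\quad\text{on }S_0\qquad(k\ne l).\tag{9}$$

Indeed, if $w_k\ne w_l$, the affine function $\ell_k+\ell_l$ is at least $\eta$ at every vertex. If $w_k=w_l$, then $|u_k-u_l|\ge2/M$, and the quadratic terms suffice.

We have $|w_k-w_l|\le|u_k-u_l|$, as one checks coordinatewise. Since $m^2\le M$, we also have $m^2|w_k|\le\sqrt d$. Thus the $q_k$ are uniformly Lipschitz, and $|t_k-t_l|\le2\sqrt d\,|u_k-u_l|$. With $\kappa=7+2d$, it follows that

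$$\tfrac12|p_k-p_l|^2+3m^{-2}q_l(p_k)\le\kappa|u_k-u_l|^2.\tag{10}$$

Define

$$\Phi(p)=\max_l\Big\{\kappa\big(2\langle u_l,u\rangle-|u_l|^2\big)+\tfrac12|p-p_l|^2+3m^{-2}q_l(p)\Big\},$$

$$W(p,z,\xi)=\sum_k\Big(|\xi_k|\big(\eta/4-q_k(p)\big)+\xi_kz\Big)_+ .$$

By (10), the maximum defining $\Phi(p_k)$ is attained at $l=k$. The $k$-th term of $W$ vanishes when $q_k\ge\eta/2$. By (9), at most one term is nonzero, so the sum is also a maximum. Hence $W+|u|^2$ is convex and uniformly Lipschitz on $S$.

Let $\zeta_1,\dots,\zeta_{d+1}$ be the vertices of a fixed simplex containing $[0,2]^d$. The objectives are

$$F^j=\Phi+W+|u|^2+\tfrac12z^2-2(\kappa+1)\langle\zeta_j,u\rangle .$$

They have the required regularity.

(a) Put $\alpha=\eta/4-q_k(p)$. The $k$-th term of $W$ is at least $|\xi_k|\alpha_++\mathbf 1_{\alpha>0}\,\xi_kz$, with equality at $z=0$. Since $P\xi_k=0$, we get $PW(p,z)\ge PW(p,0)$. The term $z^2/2$ makes the inequality for $f_P^j$ strict.

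(b) Choose $\lambda$ with $\sum\lambda_j\zeta_j=u_k$. Keeping only the index $k$ in $\Phi$ and $W$ gives

$$QF_\lambda(p,z)\ge-(\kappa+1)|u_k|^2+\tfrac\eta4Q|\xi_k|+\big(3m^{-2}-Q|\xi_k|\big)q_k(p)+zQ\xi_k+\tfrac12z^2,$$

with equality whenever $p=p_k$. The right side is minimized at $(p_k,-\min(Q\xi_k,\eta/4))$. This point is therefore $x_Q(\lambda)$. □

We shall need a binomial estimate. For some $c_0>0$ and all large $N$, independent fair signs $\theta_i$ satisfy

$$\Pr\big(\theta_1+\dots+\theta_N\ge c_0\sqrt{N\log N}\big)\ge N^{-1/10}.\tag{11}$$

To see this, split them into $\lfloor(\log N)/14\rfloor$ nearly equal groups. By the central limit theorem, each group sum exceeds half the square root of the group size with probability at least $1/4$.

**Lemma 4.4.** *(a) Let $G\ge1$ be an integer and $L\ge2$ a power of two. There is a mean-zero $P$ on a finite $\Xi\subset[-1,1]^{2GL}$ such that every $Q$ on at most $GL/4$ points of $\Xi$ has a coordinate $k$ with*

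$$Q|\xi_k|\le3/G,\qquad Q\xi_k\ge1/(2G\sqrt L).$$

*(b) For large $N$ and $K\ge N^{6/5}$, there is a mean-zero $P$ on a finite $\Xi\subset[-1,1]^K$ such that every $N$-scenario model satisfies $\max_kQ\xi_k\ge c(\log N/N)^{1/2}$.*

*Proof.* (a) Let $(H_{ab})$ be a Hadamard matrix of order $L$ whose first column consists of ones. Take $GL$ equally likely scenarios $(i,a)$. The coordinate $(i',b,\pm)$ of scenario $(i,a)$ is

$$\pm\big(\mathbf 1_{i=i'}H_{ab}-G^{-1}\mathbf 1_{b=1}\big).$$

All the means are zero.

Suppose $Q$ has $N'\le GL/4$ atoms, and group $i$ carries mass $\omega_i$ and $N_i$ atoms. Some $i$ has $\omega_i+N_i/N'\le2/G$. For this group $N_i\le L/2$, and all coordinates $k=(i,b,\pm)$ satisfy $Q|\xi_k|\le3/G$.

If $\omega_i\le1/(2G)$, take $b=1$ and the minus sign. Otherwise, orthogonality and the Cauchy–Schwarz inequality give

$$\sum_b\Big(\sum_aQ(i,a)H_{ab}\Big)^2=L\sum_aQ(i,a)^2\ge2\omega_i^2 .$$

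The term $b=1$ equals $\omega_i^2$. So for some $b\ne1$ the inner sum has absolute value at least $\omega_i/\sqrt L$. Take this $b$ and the appropriate sign.

(b) Take independent fair signs $\theta_{ik}$, for $i\le2N$ and $k\le K$, with column means $\bar\theta_k$. Scenario $i$ has probability $1/(2N)$ and coordinates $(\theta_{ik}-\bar\theta_k)/2$. For a fixed weight vector $Q$ with at most $N$ nonzero entries,

$$Q\xi_k=\tfrac12\sum_i\big(Q_i-\tfrac1{2N}\big)\theta_{ik}.$$

Separate $N$ indices with $Q_i=0$. The remaining sum is symmetric and independent of these terms. By (11), $Q\xi_k\ge\frac{c_0}4(\log N/N)^{1/2}$ with probability at least $\frac12N^{-1/10}$. The columns are independent, so all $k$ fail with probability at most $\exp(-\frac12N^{11/10})$.

At most $(N^2+1)^{2N}$ such vectors $Q$ have entries in $N^{-2}\mathbb Z$. For large $N$, some choice of signs therefore works for all of them. Every other $Q$ with at most $N$ nonzero entries is within $2/N$ of one of these in $\ell_1$. □

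*Proof of Theorem 4.1.* (i) For $s\ge6$, use Lemma 3.2. Let $s\le5$. One application of Lemma 4.1 changes the Pareto set and the optimal value by at most $C\rho_s(T)$:

- If $r\le n$, use part (b) with $\Gamma=\Delta$, and (3).
- If $r>n$, apply Lemma 4.2 in both directions and use part (b) on the faces of dimension $n-1$. This bounds the Hausdorff distance. Part (a) and (3) then bound the change in value.

By Lemma 3.2, we can first replace $P$ by a finitely supported measure, with error at most $\rho_s(N)$. Apply Lemma 4.1 repeatedly until at most $N$ atoms remain. The support sizes at which it is applied exceed $N$ and decrease geometrically, so the errors sum to at most $C\rho_s(N)$. For $N<T_0$ the claim is trivial, since all errors are bounded.

(ii) The case $s=2$ is proved in Section 6. In the other cases use Lemma 4.3 with $F^0=z$. Property (a) gives $V_P=0$.

For $s\in\{3,4,5\}$, put $d=s-1$. Let $\tau\ge2$ be the least power of two with $\tau^{6d}\ge8N$, and take

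$$m=\tau^{4-d},\qquad M=\tau^{d+2},\qquad G=m^2,\qquad L=\tfrac12\tau^{8d-8}.$$

Then $m^2\le M$, $K=\tau^{6d}=2GL$, $N\le GL/4$ and $1/(2G\sqrt L)=\eta/\sqrt2$. Lemmas 4.4(a) and 4.3(b) show that every $N$-scenario model has

$$V_Q\le-\eta/4\le-cN^{-(d+2)/(3d)}=-c\rho_s(N).$$

The number of variables is $2s$ for $s=3,4$. For $s=5$ we have $m=1$, so five variables suffice.

For $s\ge6$, take $d=5$, $m=1$ and $M=\lceil(N/\log N)^{1/4}\rceil$. For large $N$ we have $K=M^5\ge N^{6/5}$. Lemmas 4.4(b) and 4.3(b) give $V_Q\le-c\rho_s(N)$, with six variables and six objectives. Small $N$ are covered by the instance for one fixed large $N$.

Now normalize by Remark 2.1. Since $F^0$ is deterministic and $1$-Lipschitz, $\mathbb H(E_P,E_Q)\ge V_P-V_Q$.

(iii) The upper bound is Lemma 3.2. For the lower bound use Lemma 4.3 with $d=m=1$, $M=\lceil(N/\log N)^{1/4}\rceil$, and $P$ uniform on $\{-1,1\}^M$. By (11), some coordinate has $P_N\xi_k\ge c_0(\log N/N)^{1/2}$ with probability at least $1-(1-N^{-1/10})^M$, which tends to $1$. Conclude as in (ii). □

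## 5. Results in the outcome space $\mathbb R^r$

**Remark 5.1.** We retain $(A_3)$ here. Theorem 5.1 of the preprint of [2] asserts Hausdorff convergence of the Pareto outcome sets without convexity, but some further assumption is needed. Take $S=[0,1]$, objectives $(x,\xi x)$, and a fair sign $\xi$. Then $Y_P=\{(0,0)\}$. Whenever the sample mean is negative, $Y_{P_N}$ contains a point with first coordinate $1$. Almost surely this happens infinitely often.

**Theorem 5.1.** *Let $n\ge2$, $r\ge3$ and $s=\min(n,r-1)$. Statements (i)–(iii) of Theorem 4.1 hold with $Y,U$ in place of $E,V$. As before, (ii) assumes $s\notin\{3,4\}$ or $n\ge2s$. The lower bounds hold with $\varphi$ linear.*

One objective is saved because Pareto outcomes need to be matched only for weights on the relative boundary $\partial\Delta$. For the other weights it is enough to match the scalarized optimal values.

**Lemma 5.1.** *Put $\alpha=\max_{\partial\Delta}|y_P-y_Q|$ and $\beta=\max_\Delta|\nu_P-\nu_Q|$. Then*

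$$\mathbb H(Y_P,Y_Q)\le\alpha+\sqrt r\,(\alpha+\beta).$$

*Proof.* Let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$, where $\mathbf 1=(1,\dots,1)$. Fix $y=y_P(\lambda_0)$ and put $a=\pi y$. We first find $\lambda_1$ with $|\pi y_Q(\lambda_1)-a|\le\alpha$.

For $t\in[0,1]$, set $y_t=(1-t)y_P+ty_Q$ and $\nu_t=(1-t)\nu_P+t\nu_Q$. By Lemma 3.1, $\nu_t$ is concave, with continuous gradient $\pi y_t$ along $\Delta$. If $\pi y_t(\lambda)=a$ for some $t$ and some $\lambda\in\partial\Delta$, take $\lambda_1=\lambda$.

Otherwise, let $\Theta$ be the set of $t$ for which $\pi y_t=a$ has a solution. It is closed and contains $0$. We show that it is open in $[0,1]$. For $t\in\Theta$, a solution $\lambda$ is interior and maximizes $\nu_t-\langle a,\cdot\rangle$. If a boundary point $\mu$ were also a maximizer, the open segment from $\lambda$ to $\mu$ would consist of interior maximizers. Continuity would then give $\pi y_t(\mu)=a$, which is excluded. So the maximum over $\partial\Delta$ is strictly smaller than the maximum over $\Delta$. This persists at nearby times, at which an interior maximizer solves the equation. Hence $1\in\Theta$, which provides $\lambda_1$.

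Write $y_Q(\lambda_1)-y=e+b\mathbf 1$ with $|e|\le\alpha$. By optimality,

$$\langle\lambda_0,y_Q(\lambda_1)-y\rangle\ge-\beta,\qquad\langle\lambda_1,y_Q(\lambda_1)-y\rangle\le\beta .$$

Thus $|b|\le\alpha+\beta$, which bounds the distance from $y$ to $Y_Q$. Exchange $P$ and $Q$ to finish. □

*Proof of Theorem 5.1.* Since $|U_P-U_Q|\le\mathbb H(Y_P,Y_Q)$, it suffices to bound distances from above and differences of values from below. Lemma 3.2 gives the upper bound in (iii), and gives (i) for $s\ge6$.

Let $s\le5$. One application of Lemma 4.1 moves the Pareto outcome set by at most $C\rho_s(T)$:

- If $s=n$, combine Lemma 4.1(a) with the bound on $\mathbb H(E_P,E_Q)$ obtained in the proof of Theorem 4.1.
- If $s=r-1$, the facets of $\Delta$ have dimension $s-1$. Lemma 4.1(b) gives $\alpha\le C\sigma_{s-1}^{2/3}$ and $\beta\le C\sigma_s$. Apply Lemma 5.1 and (3).

Iteration proves (i).

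For the lower bounds, take the examples of Theorem 4.1 with $s$ objectives, before normalization. Repeat objectives until there are $r-1$. Add $F^r=F^1-z$ and let $\varphi(y)=(y_1-y_r)/2$, so that $\varphi(f_Q(p,z))=z/2$.

Under $P$, a point $(p,z)$ with $z<0$ is still strictly dominated by $(p,0)$. Hence $U_P\ge0$. Under $Q$, every minimizer of an old scalarization is still Pareto. Hence $U_Q$ is at most half the old value $V_Q$. Normalization changes only the constants. □

## 6. An illustrative example

We finish with two objectives in the plane. Let

$$S=[0,1]\times\Big[-\frac1{2N},\frac1{2N}\Big],\qquad u_k=\frac kN\quad(0\le k\le N).$$

There are $N+1$ equally likely scenarios. Scenario $i\in\{0,\dots,N\}$ has coordinates $\xi_k=\frac1{N+1}-\mathbf 1_{k=i}$. Thus $P\xi_k=0$ and $\sum_k|\xi_k|\le2$. Define

$$W(u,z,\xi)=\sum_{k=0}^N\max\Big\{|\xi_k|\,|u-u_k|,\ \frac{|\xi_k|}{2N}+\xi_kz\Big\},$$

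$$F^1=\tfrac12(u^2+z^2)+W+3u,\qquad F^2=F^1-6u,\qquad F^0=z .$$

Assumption $(A_3)$ holds, and the bounds and Lipschitz constants do not depend on $N$.

The $k$-th term of $W$ is at least its value at $z=0$ plus $\mathbf 1_{|u-u_k|<1/(2N)}\,\xi_kz$. Taking expectations gives property (a) of Lemma 4.3. So $E_P$ lies on the line $z=0$, and $V_P=0$.

An $N$-scenario model $Q$ must omit some scenario $k$, and then $Q\xi_k=1/(N+1)$. In the $k$-th maximum keep the second entry. In each other maximum keep the tangent at $u_k$ to the first entry. This gives

$$QW(u,z)\ge b+a(u-u_k)+\frac z{N+1}$$

for constants $a,b$ with $|a|\le2$, with equality on the line $u=u_k$.

Choose $\lambda$ with $3(\lambda_1-\lambda_2)=-a-u_k$. The resulting lower bound for $QF_\lambda$ is minimized on $S$ at $(u_k,-1/(2N))$, where it is exact. This point is therefore Pareto for $Q$. For every choice of $N$ scenarios and weights,

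$$V_P-V_Q=\frac1{2N}.$$

With Remark 2.1, this proves Theorem 4.1(ii) for $s=2$.

The example also shows why a modulus of convexity is needed. Substitute $z=z'/(2N)$ with $z'\in[-1,1]$, and minimize $z'$. The objectives remain strictly convex, uniformly bounded and uniformly Lipschitz, so the hypotheses of [2, Theorem 4.3] hold. The true optimal value is $0$, while every $N$-scenario model returns $-1$. Under strict convexity alone, the worst-case error does not tend to zero.
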